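# The exact cost of linear prediction in proportionally large submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=\vartheta+\theta'z+\epsilon$, where the $d$ regressors $z$ are an affine image of independent variables with a common log-concave density. We predict $y$ from $p$ linear combinations of the regressors, where $p/d\to\delta\in(0,1)$. For all but an exponentially small fraction of design orientations, we find the limit of the ratio of the Bayes risk to the risk of the best linear predictor, uniformly in $\theta$. If the density is symmetric, nonlinear prediction reduces the omitted-variable risk by the same factor for every $\theta$. In general, at most one direction is exceptional: that of the sum of the independent variables. We compute the additional reduction in this direction, and hence the exact worst-case risk ratio. Equivalently, we determine the error covariance matrix of noiseless random linear estimation in operator norm, and show that skewness produces a single outlying eigenvalue.

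## 1. Introduction

A submodel of a correct linear model is usually misspecified, because the omitted regressors can depend nonlinearly on the retained ones. Steinberger and Leeb (2019) showed that little is lost by ignoring this if the submodel is very small. With $p$ of $d$ regressors retained and $p/\log d$ small, the best linear predictor is almost as good as the Bayes predictor. This holds for most orientations of the design and, notably, for all regression coefficients at once.

We ask what becomes of this uniformity when the submodel is so large that nonlinear prediction does help. Does it help all coefficient vectors equally? If not, which does it help most, and by how much? We answer these questions for $p/d\to\delta\in(0,1)$ and designs generated by i.i.d. log-concave variables. Two explicit constants describe the risk ratio on the entire parameter space. One applies to every coefficient vector. The other applies to a single direction and vanishes for symmetric designs. For skewed designs and small $\delta$, the second accounts for almost all of the worst-case loss.

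Approximate linearity of conditional means was studied by Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018), and applied to testing by Leeb and Steinberger (2019). These results concern $p$ at most logarithmic in $d$. The proportional regime has been studied under the name of random linear estimation. There, replica formulas for the error averaged over coordinates [Guo and Verdú (2005)] were proved by Reeves and Pfister (2016) and Barbier et al. (2016, 2019), and for rotationally invariant matrices at high temperature by Li et al. (2022). Sáenz and Sur (2026) describe finite-dimensional posterior marginals. Such results do not determine the worst case over coefficients, which is an extreme eigenvalue of the error covariance matrix. The exceptional direction found here changes the normalized trace, and a typical entry, of that matrix only by $O(1/d)$. To our knowledge, both the operator-norm limit and the outlier are new.

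Section 2 sets up the problem, Section 3 states the results and Section 4 explains the argument. Examples, several submodels and further remarks are treated in Sections 5–7. The proofs are in the Appendix.

## 2. Overview

We use the model of Steinberger and Leeb (2019),
$$y=\vartheta+\theta'z+\epsilon,\qquad z=\mu+\Sigma^{1/2}R\tilde z. \tag{1}$$
Here $\Sigma$ is positive definite, $R$ belongs to the orthogonal group $\mathcal O_d$, and $\epsilon$ is independent of $z$, with mean zero and variance $\sigma^2\in[0,\infty)$. The components of $\tilde z$ are i.i.d. with a log-concave density $f$ of mean zero and variance one. No smoothness is required, so the standardized uniform, exponential and Laplace densities are allowed.

The submodel retains $x=M'z$, where $M$ is $d\times p$ of rank $p<d$. Let $\mathcal R_N$ be the mean squared error of $\mathbb E[y\mid x]$, and let $\mathcal R_L$ be that of the best affine function of $x$. We set $\mathcal R_N/\mathcal R_L=1$ if $\mathcal R_L=0$. Put
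$$B=R'\Sigma^{1/2}M(M'\Sigma M)^{-1/2},\qquad P=BB',\qquad Q=I_d-P.$$
Observing $x$ is equivalent to observing $P\tilde z$. With $v=QR'\Sigma^{1/2}\theta$, therefore,
$$\mathcal R_L=\sigma^2+\|v\|^2,\qquad \mathcal R_N=\sigma^2+v'\Gamma v,\qquad \Gamma=\Gamma(P)=\mathbb E\operatorname{Cov}(\tilde z\mid P\tilde z). \tag{2}$$
As $\theta$ varies, $v$ runs through the range of $Q$. Under the Haar probability $\nu_d$ on $\mathcal O_d$, the matrix $P$ is a uniformly distributed projection of rank $p$, whatever $M$ and $\Sigma$ may be.

Let $\iota=(1,\dots,1)'$ and $q=Q\iota/\|Q\iota\|$, which is defined for almost every $R$. Set $r_\theta=q'v/\|v\|$, with $r_\theta=0$ if $v=0$. Thus $r_\theta$ is the partial correlation of $\theta'z$ and $\sum_i\tilde z_i$ after linear regression on $x$. We show that, for most $R$,
$$\frac{\mathcal R_N-\sigma^2}{\mathcal R_L-\sigma^2}=\rho(\delta)-\chi(\delta)\,r_\theta^2+o(1)$$
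uniformly over all $\theta$ with $v\ne0$. In particular, $\theta$ may depend on $R$. The vector $\theta=\Sigma^{-1/2}R\iota$ has $r_\theta=1$. It is asymptotically least favorable for linear prediction, and it does not depend on the submodel.

## 3. Main results

The constants come from a univariate problem. For $s>0$, let $Y=X+s^{-1/2}N_0$, where $X$ has density $f$ and $N_0$ is an independent standard normal variable. Write $\eta=\mathbb E[X\mid Y]$ and $V=\operatorname{Var}(X\mid Y)$, and define
$$m(s)=\mathbb E V,\qquad k(s)=\mathbb E(X-\eta)^3,\qquad \ell(s)=\mathbb E\big[V\{s^{-1}-V+(Y-\eta)^2\}\big]. \tag{3}$$
For $\delta\in(0,1)$, let $s$ solve $s\,m(s)=\delta$, and set
$$\rho(\delta)=\frac{m(s)}{1-\delta},\qquad \chi(\delta)=\frac{k(s)^2}{(1-\delta)\,\ell(s)}. \tag{4}$$
These quantities are well defined by Proposition 3.2(i). For matrices, $\|\cdot\|$ denotes the operator norm.

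**Theorem 3.1.** *Fix $f$ as in Section 2, a sequence $p=p_d$ with $p/d\to\delta\in(0,1)$, and $\kappa>0$. There are $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and all $M$ and $\Sigma$, there is a Borel set $\mathbb U\subseteq\mathcal O_d$ with $\nu_d(\mathbb U^c)\le e^{-cd}$ such that, for each $R\in\mathbb U$:*

(i) $\big\|\Gamma-\rho(\delta)Q+\chi(\delta)qq'\big\|\le\kappa$.

(ii) *For all $\theta\in\mathbb R^d$ and all error distributions,*
$$\big|\mathcal R_N-\sigma^2-\{\rho(\delta)-\chi(\delta)r_\theta^2\}(\mathcal R_L-\sigma^2)\big|\le\kappa(\mathcal R_L-\sigma^2).$$

(iii) *The worst-case risk ratio satisfies*
$$\Big|\inf_{\theta,\mathcal L(\epsilon)}\frac{\mathcal R_N}{\mathcal R_L}-\{\rho(\delta)-\chi(\delta)\}\Big|\le\kappa.$$

Write $J(f)\in[1,\infty]$ for the Fisher information for location of $f$.

**Proposition 3.2.** (i) *The map $s\mapsto s\,m(s)$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and $\ell>0$.*

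(ii) *If $f$ is Gaussian, then $\rho\equiv1$. Otherwise, $\rho$ is strictly decreasing, with $\rho(0+)=1$ and $\rho(1-)=1/J(f)$.*

(iii) *If $f$ is symmetric, then $\chi\equiv0$. In general, with $\gamma=\mathbb EX^3$,*
$$1-\rho(\delta)=o(\delta),\qquad \chi(\delta)=\tfrac12\gamma^2\delta+o(\delta)\qquad\text{as }\delta\to0.$$

**Remark 3.3** (Regarding random linear estimation). The equation $s\,m(s)=\delta$ is the noiseless form of the fixed-point equation in the literature cited above. We claim no novelty for the resulting value $m(s)$ of the normalized trace of $\Gamma$. Theorem 3.1 adds that, on the range of $Q$, every eigenvalue except the smallest converges to $\rho$, while the smallest converges to $\rho-\chi$. If $\gamma\neq0$, the trace understates the worst-case loss of linear prediction by a factor that diverges as $\delta\to0$.

**Remark 3.4** (Regarding the assumptions). Steinberger and Leeb (2019) allow nonidentical components with bounded densities and moments, and their bounds hold for finite $d$. Our class of designs is smaller, and we obtain no rate for the error term. We do not know how far Theorem 3.1 extends beyond log-concavity.

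## 4. Outline of proof

We first regularize the problem twice. We add a little Gaussian noise to $\tilde z$, which makes the density smooth. We also give the predictor a very noisy observation of the whole vector, which makes conditional laws strongly log-concave. Lemmas A.2 and A.3 show that neither step changes $\Gamma$ much in operator norm. The first of these lemmas uses a vector field as in the variational formula of Ball, Barthe and Naor (2003).

Next we determine the form of $\Gamma$. Let $H$ be the error covariance matrix for an observation of $\tilde z$ in Gaussian noise with precision matrix $\Lambda$. For Gaussian $\tilde z$, the matrix $H^{-1}-\Lambda$ does not depend on $\Lambda$. Approximate additivity of precisions underlies the expectation consistent approximation of Opper and Winther (2005); see also Reeves (2017). Lemma A.4 proves that $H^{-1}-\Lambda$ is nearly constant *in operator norm* when $\Lambda$ is rotated at random. Its mean commutes with permutations, so it is a combination of $I_d$ and $\iota\iota'$. This is why at most one direction is exceptional.

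It remains to compute two numbers. We remove one coordinate, as in the cavity method [Talagrand (2011)]. The usual first-order expansion gives $\rho$. To find $\chi$ we must multiply by $\iota'\tilde z$, which is of order $\sqrt d$, so we carry the expansion to an error of order $1/d$. One unknown covariance then appears. An exact orthogonality relation determines it (Lemma A.6).

## 5. Explicit analysis of two simple settings

**Example 5.1.** Let $f$ be uniform on $[-\sqrt3,\sqrt3]$. For $d=2$, Steinberger and Leeb (2019, Section 5) found that the risk ratio is always at least $0.92$. Here $\chi=0$, so the sections of a large cube parallel to a random subspace are asymptotically isotropic on average.

The density of $Y$ is $\{\Phi(\sqrt s(y+\sqrt3))-\Phi(\sqrt s(y-\sqrt3))\}/(2\sqrt3)$. Rescaling at its two edges and using dominated convergence, we find that its Fisher information satisfies
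$$J(Y)\sim c_*\sqrt{s/3}\quad(s\to\infty),\qquad c_*=\int_{\mathbb R}\phi^2/\Phi\approx0.903.$$
Tweedie's formula gives $J(Y)=s(1-\delta)$, so that $\rho=\delta/J(Y)$. Hence
$$\rho(\delta)\sim3c_*^{-2}(1-\delta)\approx3.68\,(1-\delta)\qquad(\delta\to1).$$
With $\sigma^2=0$ and $\delta$ near one, linear prediction thus loses an arbitrarily large factor, for every $\theta$ with $v\neq0$.

**Example 5.2.** Suppose $\gamma\ne0$. The squared Mahalanobis norm of $x-\mathbb Ex$ equals $\tilde z'P\tilde z$. With $\gamma_2=\mathbb EX^4-3$,
$$\operatorname{Cov}(q'\tilde z,\tilde z'P\tilde z)=\gamma\sum_iq_iP_{ii},\qquad \operatorname{Var}(\tilde z'P\tilde z)=2p+\gamma_2\sum_iP_{ii}^2.$$
Since $\sum_i(P_{ii}-p/d)^2$ is bounded in probability, the squared correlation of these two variables tends to $\gamma^2\delta(1-\delta)/(2+\gamma_2\delta)$. This agrees with $1-\rho+\chi$ to first order in $\delta$. To that order, the entire worst-case advantage of the Bayes predictor is obtained by adding this one regressor. For the exponential density, the advantage is $2\delta+o(\delta)$.

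## 6. Regarding several submodels

The constants in Theorem 3.1 do not depend on $M$. Its conclusions therefore hold simultaneously for any given list of at most $e^{cd/2}$ submodels of dimension $p$, outside a set of orientations of measure at most $e^{-cd/2}$.

Suppose $f$ is symmetric and $\kappa<\rho$. Then the member of the list with the smallest linear risk has Bayes risk within a factor $(\rho+\kappa)/(\rho-\kappa)$ of the smallest Bayes risk in the list, for every $\theta$. Linear risks thus identify a nearly optimal submodel even when linear prediction itself is far from optimal. For skewed $f$, the corresponding criterion is $(\rho-\chi r_\theta^2)(\mathcal R_L-\sigma^2)$.

## 7. Additional remarks

**Remark 7.1.** The case $p/d\to0$ follows by monotonicity. Extend $P$ by uniformly chosen directions to a projection $P_1$ of rank $\lfloor\delta d\rfloor$. Then $\Gamma(P)\succeq\Gamma(P_1)$, and the average of $I_d-P_1$ over the extension is at least $(1-\delta)Q$. Theorem 3.1 and Markov's inequality give $\Gamma(P)\succeq\{(1-\delta)(\rho-\chi)-o_P(1)\}Q$. Letting $\delta\to0$ shows that the worst-case ratio tends to one in probability.

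**Remark 7.2.** Both predictors compared here are population quantities. We make no claim about the sample size needed to realize the nonlinear gain when $R$ and $f$ are unknown.

## Appendix: Proofs of Section 3

Write $Z=\tilde z$ and $u=\iota/\sqrt d$. Throughout, $d$ is large, and $K,c$ are positive constants that do not depend on $d$ or $P$. An event is *overwhelmingly likely* if its probability is at least $1-e^{-cd}$. A prime on a scalar function denotes a derivative, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We use four known facts.

**(F1)** [Brascamp and Lieb (1976).] Under a density $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{Var}F\le\mathbb E[\nabla F'(\nabla^2W)^{-1}\nabla F]$. A $t$-strongly log-concave law has Poincaré constant at most $1/t$. For $t\ge0$, its image under a surjective linear map $A$ is $t/\|A\|^2$-strongly log-concave.

**(F2)** [Bobkov (1999) and tensorization.] A product of univariate log-concave laws with unit variances has Poincaré constant at most $12$. Consequently, $\mathbb E|F-\mathbb EF|^j\le K_j\mathbb E\|\nabla F\|^j$ for $j\ge2$.

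**(F3)** [Payaró and Palomar (2009).] Let a random vector with finite moments of all orders be observed in Gaussian noise with precision matrix $\Lambda$, and let $C$ be its conditional covariance matrix. Then $\mathrm d\,\mathbb EC=-\mathbb E[C(\mathrm d\Lambda)C]$. For $Z$, we write $H(\Lambda)=\mathbb E\operatorname{Cov}(Z\mid\Lambda^{1/2}Z+N)$, with $N$ standard normal.

**(F4)** [Huang and Tropp (2021), Theorem 1.1, with Ricci curvature $(d-2)/4$.] Let $S$ be a differentiable map from $SO(d)$ to the symmetric $d\times d$ matrices. Suppose $\|\sum_\Omega(\partial_\Omega S)^2\|\le K$ everywhere, where $\Omega$ runs over an orthonormal tangent basis. Then, under Haar measure,
$$\mathbb P(\|S-\mathbb ES\|\ge\kappa)\le2d\exp\{-(d-2)\kappa^2/(8K)\}.$$

For $a,t\ge0$ and independent standard normal vectors $N,\tilde N$, define
$$\zeta=Z+\sqrt a\,N,\qquad w=\zeta+t^{-1/2}\tilde N,\qquad \Gamma_{a,t}=\mathbb E\operatorname{Cov}(\zeta\mid P\zeta,w),$$
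where $w$ is omitted if $t=0$. For $a>0$, the density of $\zeta_1$ is $e^{-W}$ with $W$ convex and analytic. Up to constants, the derivatives $W'',W''',W''''$ are cumulants of $Z_1$ given $\zeta_1$. They are bounded because this conditional law is $1/a$-strongly log-concave.

Set $c_0=\min(\delta,1-\delta)/2$. Call $P$ *regular* if $c_0\le v'Pv\le1-c_0$ for all unit vectors $v$ with at most $c_1d$ nonzero entries. Concentration on the sphere gives $\mathbb P(|v'Pv-p/d|>\kappa)\le2e^{-cd\kappa^2}$ for a fixed unit vector. Take a union bound over at most $(e/c_1)^{c_1d}$ supports, with a $1/4$-net of size at most $9^{c_1d}$ for each. This shows that regularity is overwhelmingly likely for a small $c_1>0$, which we now fix. For regular $P$,
$$\sum_{i\notin\mathcal J}v_i^2\ge c_0\|v\|^2\quad\text{if }|\mathcal J|\le c_1d\text{ and }v\text{ is in the range of }P\text{ or of }Q. \tag{5}$$
Indeed, the coordinate projection $\Pi$ onto $\mathcal J$ satisfies $\|\Pi P\|^2\le1-c_0$ and $\|\Pi Q\|^2\le1-c_0$.

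### A.1. Auxiliary results

Define $m_{a,t},k_{a,t},\ell_{a,t}$ by (3), with $\zeta_1$ in place of $X$ and with $\eta,V$ computed given $(Y,w_1)$. Direct differentiation with respect to $Y$, and integration by parts, give
$$\eta'=sV,\qquad V'=s\,\mathbb E[(\zeta_1-\eta)^3\mid Y,w_1],\qquad \mathbb EF'=s\,\mathbb E[(Y-\eta)F] \tag{6}$$
for smooth $F=F(Y,w_1)$ such that $F$ and $F'$ grow at most polynomially.

**Lemma A.1.** *The functions $m_{a,t},k_{a,t},\ell_{a,t}$ are jointly continuous in $s>0$ and $a,t\ge0$. Moreover, $m_{a,t}$ is strictly decreasing, $s\,m_{a,t}(s)$ is strictly increasing, and $\ell_{a,t}>0$.*

*Proof.* The statistic $(sY+tw_1)/(s+t)$ is sufficient for $\zeta_1$. It equals $Z_1$ plus Gaussian noise of variance $a+1/(s+t)$, and it is continuous in $(s,a,t)$ for fixed values of the underlying variables. Given this statistic and $Z_1$, the variable $\zeta_1$ is Gaussian with continuous parameters. Thus the conditional moments in (3) are pointwise continuous. By Jensen's inequality they are locally bounded in every $L^j$, so the expectations are continuous.

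By (F1), $0<V\le1/s$. Comparison with the best linear estimator gives $\mathbb EV<1/s$. Hence $\mathbb E[V(1-sV)]>0$. By (F3), the derivative of $m_{a,t}$ is $-\mathbb EV^2$. Thus $\mathbb E[V(1-sV)]$ is the derivative of $s\,m_{a,t}(s)$, and it is also a lower bound for $s\,\ell_{a,t}(s)$. ∎

**Lemma A.2.** *For regular $P$, $\|\Gamma_{a,0}-\Gamma\|\le Ka$, where $K$ does not depend on $a$.*

*Proof.* We have $\Gamma_{a,0}=QH(P/a)Q+aQ$. Also, $H(\lambda P)\to\Gamma=Q\Gamma Q$ as $\lambda\to\infty$, by martingale convergence. Put $Y=B'Z+\lambda^{-1/2}B'N$ and $C=\operatorname{Cov}(Z\mid Y)$. By (F3), it suffices to show that
$$\lambda^2\,\mathbb E\|B'Cv\|^2\le K\qquad(\lambda>0,\ \|v\|=1), \tag{7}$$
and then to integrate over $\lambda\ge1/a$.

Given $(Z,N)$, draw $\omega_i$ independently and uniformly from $(0,f(Z_i))$. Given $\omega$, the vector $Z$ is uniform on the box whose sides are the intervals $\{f\ge\omega_i\}$, with endpoints $x_i^-<x_i^+$. Let $D$ be diagonal with entries
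$$D_i=\tanh\frac{(Z_i-x_i^-)(x_i^+-Z_i)}{x_i^+-x_i^-}.$$
Then $0\le D_i\le1$ and $|\partial D_i/\partial Z_i|\le1$. The argument of $\tanh$ is at least half the distance from $Z_i$ to the nearer endpoint. Since $\mathbb E(x_i^+-x_i^-)^{-1}=\sup f$, it follows that $\mathbb P(D_i\le x)\le Kx$.

Let $\mu_1\le1$ be the smallest eigenvalue of $B'DB$, and let $j=\lfloor c_1d\rfloor$. By (5), $\mu_1$ is at least $c_0$ times the $j$th smallest $D_i$. Therefore $\mathbb P(\mu_1\le x)\le\binom dj(Kx)^j$. As $\binom dj\le(ed/j)^j$, we get $\mathbb E\mu_1^{-8}\le K$.

For a unit vector $b\in\mathbb R^p$, consider the vector field $F=DB(B'DB)^{-1}b$ on the box. It satisfies $B'F=b$ and $\|F\|\le1/\mu_1$. Its partial derivatives are
$$\partial_iF=(\partial_iD_i)\,[B(B'DB)^{-1}b]_i\,\{I_d-DB(B'DB)^{-1}B'\}e_i,$$
so $\|\nabla F\|_{\rm HS}\le2/\mu_1^2$.

Write $\langle\cdot\rangle$ for expectation given $Y$, and set $\mathcal AF=\lambda F'B(B'Z-Y)-\operatorname{div}F$. Given $(Y,\omega)$, the density of $Z$ on the box is proportional to $\exp(-\lambda\|B'z-Y\|^2/2)$. Both $F$ and $(\nabla F)F$ are tangent to the faces of the box, and
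$$F'\nabla(\mathcal AF)=\mathcal A\{(\nabla F)F\}+\lambda\|B'F\|^2+\operatorname{tr}\{(\nabla F)^2\}.$$
Integrating by parts, and then averaging over $\omega$, gives for affine $h$
$$\langle h\,\mathcal AF\rangle=\langle F'\nabla h\rangle,\qquad \langle(\mathcal AF)^2\rangle=\lambda+\langle\operatorname{tr}\{(\nabla F)^2\}\rangle. \tag{8}$$
To justify this, first replace $B'DB$ by $B'DB+n^{-1}I_p$. The resulting field is smooth on the closed box and obeys the same bounds. Then let $n\to\infty$, using dominated convergence.

Put $h_0=\lambda b'(B'Z-Y)$, so that $\operatorname{div}F=h_0-\mathcal AF$. By (8), $\langle\mathcal AF\rangle=0$ and $\langle h_0\mathcal AF\rangle=\lambda$. The law of $B'Z$ given $Y$ is $\lambda$-strongly log-concave, so $\operatorname{Var}(h_0\mid Y)\le\lambda$. The terms of order $\lambda$ therefore cancel:
$$\operatorname{Var}(\operatorname{div}F\mid Y)\le\lambda-2\lambda+\lambda+4\langle\mu_1^{-4}\rangle.$$
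Now (8) with $h=v'Z$ gives
$$\lambda b'B'Cv=\langle F'v\rangle+\operatorname{Cov}(\operatorname{div}F,v'Z\mid Y)\le\langle\mu_1^{-1}\rangle+2\langle\mu_1^{-4}\rangle^{1/2}(v'Cv)^{1/2}.$$
Maximize over $b$, square and take expectations. Since $\mathbb E(v'Cv)^2\le\mathbb E(v'Z)^4\le K$, this proves (7). ∎

**Lemma A.3.** *For $a>0$ and regular $P$, $\|\Gamma_{a,t}-\Gamma_{a,0}\|\le K_a(t+1/d)$, where $K_a$ does not depend on $t$.*

*Proof.* Let $C_t=\operatorname{Cov}(\zeta\mid P\zeta,w)$. Applying (F3) conditionally on $P\zeta$ gives $\|\partial_t\Gamma_{a,t}\|\le\mathbb E\|C_t\|^2$. This is always at most $\mathbb E\|\zeta\|^4\le K_ad^2$. Thus $t\le d^{-3}$ contributes at most $K_a/d$.

The function $W''$ is nonnegative, analytic and not identically zero. Choose $c_2>0$ with $\mathbb P(W''(\zeta_1)<c_2)\le c_1/2$. Let $\mu_2$ be the minimum of $\sum_iW''(\zeta_i)v_i^2$ over unit vectors in the range of $Q$. By (5) and Hoeffding's inequality, $\mathbb P(\mu_2<c_0c_2)\le e^{-cd}$.

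Apply (F1) on the affine subspace on which $P\zeta$ is fixed. This gives $\|C_t\|\le\mathbb E[(t+\mu_2)^{-1}\mid P\zeta,w]$. For $t\ge d^{-3}$, it follows that $\mathbb E\|C_t\|^2\le(c_0c_2)^{-2}+d^6e^{-cd}\le K_a$. ∎

In the next three lemmas, $a,t>0$ are fixed, and constants may depend on them.

**Lemma A.4.** *There are bounded nonrandom sequences $\rho_d,\chi_d$ such that, for each $\kappa>0$, the event $\|\Gamma_{a,t}-\rho_dQ+\chi_dqq'\|\le\kappa$ is overwhelmingly likely.*

*Proof.* Given $P\zeta$, the vector $Pw$ carries no further information on $(Z,\zeta)$. The remaining data $P\zeta+Qw$ equal $Z$ plus Gaussian noise with precision
$$\Lambda=\lambda_1P+\lambda_2Q,\qquad \lambda_1=1/a>\lambda_2=t/(1+at).$$
Write $H=H(\Lambda)$. Gaussian conditioning of $\zeta$ on $Z$ and the data gives
$$\Gamma_{a,t}=(1+at)^{-2}QHQ+a(1+at)^{-1}Q. \tag{9}$$
Monotonicity in $\Lambda$ and comparison with linear estimation give $m(\lambda_1)I_d\preceq H\preceq(I_d+\Lambda)^{-1}$. Hence $S=H^{-1}-\Lambda$ satisfies $I_d\preceq S\preceq KI_d$.

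Fix $P$. Let $Y=\Lambda^{1/2}Z+N$, $C=\operatorname{Cov}(Z\mid Y)$ and $\bar C=C-H$. By (F1), $\|C\|\le1/\lambda_2$. The Jacobian of $\mathbb E[Z\mid Y]$ in $Y$ is $C\Lambda^{1/2}$, so $\xi=Z-\mathbb E[Z\mid Y]$ is a $K$-Lipschitz function of $(Z,N)$. For symmetric $T$, we have $\operatorname{tr}(TC)=\mathbb E[\xi'T\xi\mid Y]$, and (F2) gives
$$\operatorname{Var}\{\operatorname{tr}(TC)\}\le\operatorname{Var}(\xi'T\xi)\le K\,\mathbb E\|T\xi\|^2\le K\|T\|_{\rm HS}^2.$$
By duality, every square-integrable scalar variable $h$ satisfies
$$\|\mathbb E[h\bar C]\|_{\rm HS}^2\le K\,\mathbb Eh^2. \tag{10}$$

Write $P=O'P_0O$, with $P_0$ fixed and $O$ Haar distributed on $SO(d)$. By (F3),
$$\partial_\Omega S=H^{-1}\,\mathbb E[\bar C(\partial_\Omega\Lambda)\bar C]\,H^{-1}.$$
Fix a unit vector $v$ and put $v_1=H^{-1}v$. The linear map $T\mapsto\mathbb E[\bar CT\bar Cv_1]$, from all $d\times d$ matrices to vectors, has squared Hilbert–Schmidt norm
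$$\sum_j\|\mathbb E[(\bar Cv_1)_j\bar C]\|_{\rm HS}^2\le K\,\mathbb E\|\bar Cv_1\|^2\le K,$$
by (10). The map $\Omega\mapsto\partial_\Omega\Lambda$ has operator norm at most $2\lambda_1$. Therefore $\sum_\Omega\|(\partial_\Omega S)v\|^2\le K$. By (F4), $S$ is overwhelmingly likely to lie within any fixed distance of its Haar mean $\bar S$. Moreover, $\|H-(\bar S+\Lambda)^{-1}\|\le\|S-\bar S\|$.

The coordinates of $Z$ are exchangeable, so $\bar S$ commutes with all permutation matrices. Thus $\bar S=\alpha I_d+\beta uu'$, with $\alpha$ and $\alpha+\beta$ in $[1,K]$. The Sherman–Morrison formula gives
$$Q(\bar S+\Lambda)^{-1}Q=\frac{Q}{\alpha+\lambda_2}-\frac{\beta\,(1-u'Pu)}{1+\beta u'(\alpha I_d+\Lambda)^{-1}u}\,\frac{qq'}{(\alpha+\lambda_2)^2}.$$
The denominators are bounded away from zero. The coefficient of $qq'$ is therefore a $K$-Lipschitz function of $u'Pu$, which concentrates exponentially at $p/d$. Together with (9), this proves the lemma. ∎

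Given $w$, the $\zeta_i$ are independent with potentials $W_i(x)=W(x)+t(x-w_i)^2/2$. Put $\varphi_i=W_i'(\zeta_i)$. A subscript "$-$" denotes removal of the first coordinate, and $\Delta$ is the Laplacian in $x$.

**Lemma A.5.** *Let $G_0$ be a $p\times(d-1)$ matrix with singular values in $[c,K]$. Let $e^{-U(x)}$ be the density of $G_0\zeta_-$ given $w_-$. Then, with new constants,*
$$cI_p\preceq\nabla^2U\preceq KI_p,\qquad |\Delta^2U|\le Kd.$$
*As functions of $(x,w_-)$, $\nabla U$ is $K$-Lipschitz and $\Delta U$ is $K\sqrt d$-Lipschitz.*

*Proof.* The lower bound on $\nabla^2U$ follows from (F1). In the rest of this proof, indices run from $2$ to $d$.

Let $A=G_0'(G_0G_0')^{-1}$ and $T=AA'$. Parametrize the set $\{G_0\zeta_-=x\}$ by $\zeta_-=Ax+v$ with $v\in\ker G_0$. Let $\langle\cdot\rangle$ denote the conditional mean on this set, and let a bar denote centering by $\langle\cdot\rangle$. This conditional law has Poincaré constant at most $1/t$. Derivatives in a direction $b$ of $x$, and in a direction $\dot w$ of $w_-$, obey
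$$\partial_b\langle F\rangle=\langle\partial_bF\rangle-\langle F\,\bar\varphi'Ab\rangle,\qquad \partial_{\dot w}\langle F\rangle=\langle\partial_{\dot w}F\rangle+t\langle F\,\bar v'\dot w\rangle.$$

Thus $\nabla U=A'\langle\varphi\rangle$ and $\nabla^2U=A'L_0A$, where $L_0=\langle\operatorname{diag}(W_i'')-\bar\varphi\bar\varphi'\rangle$. By the Poincaré inequality, $\langle\bar\varphi\bar\varphi'\rangle$ and $\langle\bar v\bar v'\rangle$ have bounded operator norms. This gives $\|L_0\|\le K$ and the Lipschitz bound for $\nabla U$.

Define
$$L=\operatorname{diag}(W_i'')-L_0,\qquad h=(T_{ii}W_i''')_i,\qquad \Xi=h-2LT\bar\varphi,\qquad \Theta=\sum_iT_{ii}W_i''-\bar\varphi'T\bar\varphi.$$
Then $\Delta U=\langle\Theta\rangle$, $\partial_b\bar\varphi=LAb$ and $\partial_b\Theta=\Xi'Ab$. We have $\langle\|\Xi\|^2\rangle\le Kd$, and the Poincaré inequality gives $\langle\bar\Theta^2\rangle\le Kd$. Since $\partial_{\dot w}\bar\varphi$ does not depend on $v$,
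$$\partial_b\Delta U=\langle(\Xi-\bar\Theta\bar\varphi)'Ab\rangle,\qquad \partial_{\dot w}\Delta U=t\langle\bar\Theta\,\bar v'\dot w\rangle.$$
Both are $O(\sqrt d)$ for unit directions. Differentiating the first again and summing over an orthonormal basis gives
$$\Delta^2U=\Big\langle\sum_iT_{ii}^2W_i''''-2\operatorname{tr}(TLTL)-2\bar\varphi'T(h+\Xi)-\bar\Theta^2\Big\rangle.$$
Each term is $O(d)$. ∎

**Lemma A.6.** *The equation $s\,m_{a,t}(s)=\delta$ has a unique solution $s$. With expectations taken over $P$,*
$$d^{-1}\mathbb E\operatorname{tr}\Gamma_{a,t}\to m_{a,t}(s),\qquad \mathbb E\,u'\Gamma_{a,t}u\to m_{a,t}(s)-\frac{k_{a,t}(s)^2}{\ell_{a,t}(s)}.$$

*Proof.* We drop the subscripts on $m,k,\ell$.

*Step 1: Exact identities.* Realize $P$ as the projection onto the row space of a $p\times d$ matrix $G=(g:G_0)$ with independent $\mathcal N(0,1/d)$ entries, independent of $(\zeta,w)$. Let a hat on $\zeta$ or $\varphi$ denote the conditional mean given $(G,G\zeta,w)$, and put $\xi=\zeta-\hat\zeta$.

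Integration by parts along $\ker G$ gives $Q\hat\varphi=0$ and $\mathbb E\varphi'\xi=d-p$. Since $\xi=Q\xi$, we also have $\hat\varphi'\xi=0$ identically. Exchangeability now gives
$$d^{-1}\mathbb E\operatorname{tr}\Gamma_{a,t}=\mathbb E\xi_1^2,\qquad \mathbb E[\varphi_1\xi_1]=1-p/d, \tag{11}$$
$$\mathbb E\,u'\Gamma_{a,t}u=\mathbb E[\iota'\zeta\;\xi_1],\qquad \mathbb E[\iota'\zeta\;\hat\varphi_1\xi_1]=0. \tag{12}$$

As $\delta<1$, the standard bounds on singular values of Gaussian matrices show that $G_0$ is overwhelmingly likely to satisfy the hypothesis of Lemma A.5. The variables $\xi_1,\varphi_1,\hat\varphi_1$ have bounded moments of all orders, so the complementary event contributes $o(1)$ to (11) and (12). We discard it. All $L^j$ bounds below are conditional on $G_0$ and uniform over the remaining $G_0$.

*Step 2: Removing one coordinate.* Let $\mathcal F=\sigma(G_0,\zeta_-,w_-)$ and $x_0=G_0\zeta_-$. Define
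$$\hat s=\Delta U(x_0)/d,\qquad \hat\tau=\|\nabla U(x_0)\|/\sqrt d,\qquad s_0=\mathbb E[\hat s\mid G_0].$$
Then $\hat s\in[c,K]$, and integration by parts gives $\mathbb E[\hat\tau^2\mid G_0]=s_0$. By Lemma A.5, both $\hat s$ and $\hat\tau$ are $K/\sqrt d$-Lipschitz functions of $(Z,N,\tilde N)$. Hence (F2) gives
$$|\hat s-s_0|+|\hat\tau-\sqrt{s_0}|=O(d^{-1/2})\quad\text{in every }L^j. \tag{13}$$

Write $g'\nabla U(x_0)=\hat\tau N_0$, where $N_0$ is standard normal and independent of $(\mathcal F,\zeta_1,w_1)$. Set
$$\mathcal E(r)=U(x_0+rg)-U(x_0)-r\hat\tau N_0-\hat sr^2/2.$$
We claim that
$$\mathbb E[|\mathcal E(r)|^j\mid\mathcal F]^{1/j}\le\frac{K_j(1+r^4)}{\sqrt d},\qquad |\mathbb E[\mathcal E(r)\mid\mathcal F,N_0]|\le\frac{K(1+r^4)(1+N_0^2)}{d}. \tag{14}$$

Condition on $\mathcal F$. Averaging over $g$ runs the heat semigroup for time $r^2/d$. The bounds on $\Delta^2U$ and $\nabla\Delta U$ therefore give
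$$|\mathbb E\,\mathcal E(r)|\le Kr^4/d,\qquad \|\mathbb E\nabla_g\mathcal E(r)\|\le K|r|^3/\sqrt d,$$
where $\nabla_g\mathcal E(r)=r\{\nabla U(x_0+rg)-\nabla U(x_0)\}$. This gradient has norm at most $Kr^2\|g\|$, so (F2), applied to $\sqrt d\,g$, proves the first bound in (14). For the second, the function $F(N_0)=\mathbb E[\mathcal E(r)\mid N_0]$ satisfies
$$|\mathbb EF|\le Kr^4/d,\qquad |\mathbb EF'|\le K|r|^3/d,\qquad \sup|F''|\le Kr^2/d.$$
These three bounds imply the claim.

*Step 3: Expansion of the conditional law.* For $\lambda\in[0,1]$, let $\pi_\lambda$ be the probability density proportional to
$$\exp\{-W_1(\zeta_1-r)-r\hat\tau N_0-\hat sr^2/2-\lambda\mathcal E(r)\}.$$
By Bayes' formula, $\xi_1=\int r\,\pi_1(r)\,dr$ and $\hat\varphi_1=\int W_1'(\zeta_1-r)\pi_1(r)\,dr$. Let $\Psi$ be any of
$$\xi_1,\quad \xi_1^2,\quad \varphi_1\xi_1,\quad \hat\varphi_1\xi_1,\quad \zeta_1\xi_1,\quad \zeta_1\hat\varphi_1\xi_1,$$
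and let $\Psi_\lambda$ be the same expression with $\pi_\lambda$ in place of $\pi_1$.

The second derivative of $-\log\pi_\lambda$ lies in $[t,K(1+\|g\|^2)]$. Its slope at zero is $\hat\tau N_0-\varphi_1$. With $r_0=|\hat\tau N_0-\varphi_1|/t$, it follows that
$$\pi_\lambda(r)\le K(1+\|g\|)\exp\{-t(|r|-r_0)_+^2/2\}. \tag{15}$$
All moments of $r_0$ are bounded. So every $L^j$ norm of the right side of (15) decays faster than any power of $|r|$.

The derivative $\partial_\lambda^2\Psi_\lambda$ is a finite sum of products of $\pi_\lambda$-integrals. Each product contains two factors $\mathcal E$, and its other factors are polynomially bounded in $(r,\zeta_1,w_1)$. By (14), (15) and the inequalities of Hölder and Minkowski, this derivative is $O(1/d)$ in $L^2$, uniformly in $\lambda$.

The first derivative at $\lambda=0$ is the integral of $\mathcal E(r)$ against a kernel that is measurable with respect to $(\mathcal F,N_0,\zeta_1,w_1)$. The kernel obeys (15) up to a polynomial in $(r,r_0,\zeta_1,w_1)$. Conditioning on these variables and using the second bound in (14), we see that the conditional mean of the first derivative is also $O(1/d)$ in $L^2$. Taylor's formula gives
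$$\mathbb E[\Psi\mid\mathcal F]=\psi(\hat s,\hat\tau)+O_{L^2}(1/d), \tag{16}$$
where $\psi(\hat s,\hat\tau)=\mathbb E[\Psi_0\mid\mathcal F]$.

Completing the square identifies the nonrandom function $\psi(s,\tau)$. It is the expectation of $\Psi$ after the replacements
$$\xi_1\mapsto\zeta_1-\eta(Y),\qquad \hat\varphi_1\mapsto s\{Y-\eta(Y)\},\qquad Y=\zeta_1+\tau N_0/s.$$
Here $\eta$ is the conditional mean function in (6), computed for noise variance $1/s$. That is the true noise variance when $\tau=\sqrt s$. By the tail bound for $\pi_0$, the derivatives of $\psi$ up to order two are bounded by a polynomial in $\tau$, uniformly for $s\in[c,K]$.

*Step 4: The first limit.* By (13) and (16), $\mathbb E[\xi_1^2\mid G_0]=m(s_0)+o(1)$. The left side is the conditional mean of $(\Gamma_{a,t})_{11}$. By Lemma A.4 it equals $(1-\delta)\rho_d+o_P(1)$, because $Q_{11}\to1-\delta$ in probability and $\mathbb Eq_1^2=1/d$. Since $m$ is continuous and strictly decreasing, $s_0-s_d\to0$ in probability for some nonrandom $s_d\in[c,K]$.

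For $\Psi=\varphi_1\xi_1$, scalar integration by parts gives $\psi(s,\sqrt s)=1-s\,m(s)$. Thus (11) implies $s_d\,m(s_d)\to\delta$. By Lemma A.1, the equation $s\,m(s)=\delta$ has a unique solution $s$, and $s_0\to s$ in probability. The first limit follows from (11).

*Step 5: The second limit.* For $\Psi=\xi_1$ and for $\Psi=\hat\varphi_1\xi_1$, the function $\psi$ vanishes on the whole curve $\tau=\sqrt s$, because there $\eta$ is the true conditional mean. By (13) and (16),
$$\mathbb E[\Psi\mid\mathcal F]=\partial_\tau\psi(s_0,\sqrt{s_0})\,(\hat\tau-\sqrt{\hat s})+O_{L^2}(1/d).$$
The variable $\iota'\zeta-\zeta_1$ is $\mathcal F$-measurable and has $L^2$ norm $O(\sqrt d)$. By (13), $\mathbb E[(\iota'\zeta-\zeta_1)(\hat\tau-\sqrt{\hat s})\mid G_0]$ is uniformly bounded. Denote its mean by $b_d$. For both choices of $\Psi$, we obtain
$$\mathbb E[\iota'\zeta\;\Psi]=\mathbb E[\zeta_1\Psi]+b_d\,\partial_\tau\psi(s,\sqrt s)+o(1). \tag{17}$$
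By Gaussian integration by parts, $\partial_\tau$ at $\tau=\sqrt s$ acts as $s^{-3/2}\partial_Y^2$ under the expectation.

For $\Psi=\xi_1$, we have $\mathbb E[\zeta_1\Psi]\to m$, and (6) gives $\partial_\tau\psi=-s^{-3/2}\mathbb E\eta''=-s^{1/2}k$.

For $\Psi=\hat\varphi_1\xi_1$, (6) gives $\mathbb E[\zeta_1\Psi]\to s\,\mathbb E[(Y-\eta)V]=\mathbb EV'=sk$. Moreover,
$$\begin{aligned}\partial_\tau\psi&=-s^{-1/2}\,\mathbb E[2\eta'(1-\eta')+(Y-\eta)\eta'']\\&=-s^{-1/2}\,\mathbb E[\eta'(1-\eta')+s(Y-\eta)^2\eta']=-s^{3/2}\ell.\end{aligned}$$
The first equality uses $\mathbb E[\eta''(\zeta_1-\eta)]=0$. The second uses (6) with $F=(Y-\eta)\eta'$.

Equations (12) and (17) now read
$$\mathbb E\,u'\Gamma_{a,t}u=m-s^{1/2}k\,b_d+o(1),\qquad 0=sk-s^{3/2}\ell\,b_d+o(1).$$
Since $\ell>0$, the second equation gives $b_d\to k/(s^{1/2}\ell)$. Substituting this into the first completes the proof. ∎

### A.2. Proof of Proposition 3.2 and Theorem 3.1

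*Proof of Proposition 3.2.* Since $m\le1$, we have $s\,m(s)\to0$ as $s\to0$. For an absolutely continuous input in Gaussian noise, $s\,m(s)\to1$ as $s\to\infty$ [Wu and Verdú (2011)]. Part (i) now follows from Lemma A.1.

As a function of $s$, we have $1/\rho=1/m-s$. By (F3),
$$\frac{\mathrm d}{\mathrm ds}\frac1\rho=\frac{\mathbb EV^2}{m^2}-1=\frac{\operatorname{Var}V}{m^2}. \tag{18}$$
If this vanishes at some $s$, then $\eta$ is affine by (6). The score $s(\eta-Y)$ of $Y$ is then affine, so $Y$, and hence $X$, is Gaussian. Conversely, Gaussian $f$ gives $m=1/(1+s)$ and $\rho=1$. The same formula for the score gives $J(Y)=s(1-sm)$, so $\rho=\delta/J(Y)$. As $s\to\infty$, we have $J(Y)\to J(f)$, because Fisher information is lower semicontinuous and does not increase under convolution.

As $s\to0$, the conditional moments of $X$ converge pointwise to the unconditional ones, since $f$ has exponential tails. They are bounded in every $L^j$. Therefore $m\to1$, $\operatorname{Var}V\to0$, $k\to\gamma$ and
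$$s\ell=\mathbb E\big[V\{1-sV+(N_0+\sqrt s(X-\eta))^2\}\big]\to2.$$
In particular, $\delta\sim s$ and $\rho(0+)=1$, which completes (ii). The expansions in (iii) follow from (18) and (4). Finally, if $f$ is symmetric, then so is $X-\eta$, and $k=0$. ∎

*Proof of Theorem 3.1.* Define $\rho_{a,t},\chi_{a,t}$ by (4), using $m_{a,t},k_{a,t},\ell_{a,t}$. By Lemma A.1 and Proposition 3.2(i), these constants converge to $\rho(\delta),\chi(\delta)$ as $(a,t)\to(0,0)$. Choose first $a>0$ and then $t>0$ so small that
$$|\rho_{a,t}-\rho(\delta)|+|\chi_{a,t}-\chi(\delta)|\le\kappa/3,\qquad \|\Gamma_{a,t}-\Gamma\|\le\kappa/3$$
for all regular $P$ and large $d$. The second inequality can be achieved by Lemmas A.2 and A.3.

We have $\|\Gamma_{a,t}\|\le1+a$, and $u'Qu=(u'q)^2\to1-\delta$ in probability. Lemma A.4 therefore gives
$$d^{-1}\mathbb E\operatorname{tr}\Gamma_{a,t}=(1-\delta)\rho_d+o(1),\qquad \mathbb E\,u'\Gamma_{a,t}u=(1-\delta)(\rho_d-\chi_d)+o(1).$$
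By Lemma A.6, $\rho_d\to\rho_{a,t}$ and $\chi_d\to\chi_{a,t}$. Lemma A.4 now shows that $\|\Gamma_{a,t}-\rho_{a,t}Q+\chi_{a,t}qq'\|\le\kappa/3$ is overwhelmingly likely. So is regularity of $P$, and hence so is the inequality in (i).

Let $\mathbb U$ be the set of $R$ for which $Q\iota\ne0$ and (i) holds. It is Borel, because $\Gamma$ is the pointwise limit of the continuous functions $P\mapsto H(\lambda P)$. Its measure does not depend on $M$ or $\Sigma$.

Part (ii) follows from (i) and (2). For (iii), note that $\Gamma\preceq Q$, so $(\sigma^2+v'\Gamma v)/(\sigma^2+\|v\|^2)$ is smallest at $\sigma^2=0$. The infimum in (iii) is thus the smallest eigenvalue of $\Gamma$ on the range of $Q$. By (i), it lies within $\kappa$ of $\rho(\delta)-\chi(\delta)$. ∎
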